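# The size of graphical models of fixed degree; Undirected, directed acyclic and chain graphs without positivity

Claude

*Autonomous unpublished manuscript*

## Abstract

Meek (1995a) gives polynomial time algorithms for learning undirected, directed acyclic and chain graphs of fixed degree from the independence facts of a faithful distribution. His models allow zero probabilities. This paper determines how large these models can be, both in dimension and in the number of observations needed to estimate a distribution in total variation when the graph is known.

Take $n$ variables with $q\ge2$ states each, a sufficiently large degree bound $k$, and $n$ large in terms of $k$. For directed acyclic graphs both quantities are known to be at most linear in $n$. We show that the worst case of each is

$$q^n\exp\Big(-\Theta\Big(\frac{n\ln k\,\ln(qk)}{k}\Big)\Big)\quad\text{for undirected graphs,}\qquad q^n\exp\Big(-\Theta\Big(\frac{n\ln q}{k}\Big)\Big)\quad\text{for chain graphs,}$$

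with absolute implied constants. The lower bounds hold for faithful distributions, and the upper bounds hold for all globally Markov distributions. For fixed $q$ and large $k$, the undirected upper bound is exponentially smaller than any worst-case bound obtainable by passing to a directed acyclic model.

## 1 Introduction

Meek (1995a) treats three classes of graphical models in parallel. He uses the intersection property where many authors assume positivity. In each class he learns the graph of a faithful distribution, up to equivalence, with $O(n^{k+2})$ independence tests, where $k$ is the degree. This paper asks whether the parallel extends from the graph to the distribution.

For strictly positive distributions, a model of degree $k$ in any of the three classes has at most $nq^{k+1}$ parameters. This follows from the Hammersley–Clifford theorem and its extension by Frydenberg (1990). Under Meek's assumptions the classes are far apart, as Table 1 shows. In particular, for every $\epsilon>0$ there are undirected graphs of fixed degree whose faithful binary distributions require $2^{(1-\epsilon)n}$ observations. With no assumptions at all, $O(2^n)$ observations suffice.

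| Class | Worst-case dimension and sample size | |
|---|---|---|
| directed acyclic | at most $8nq^{k+1}$ | Theorem 3 (known) |
| undirected | $q^n\exp(-\Theta(n\ln k\,\ln(qk)/k))$ | Theorem 2 |
| chain graph | $q^n\exp(-\Theta(n\ln q/k))$ | Theorem 5 |

Table 1: Degree at most $k$, with $k$ sufficiently large and $n$ large in terms of $k$.

It has been known since Moussouris (1974) that Markov distributions with zeros need not factorize. Geiger, Meek and Sturmfels (2006) studied the discrepancy algebraically. The two works closest to this one are the following.

- Kahle, Rauh and Sullivant (2014) find the components of the Markov model for binary cycles and some complete bipartite graphs. They also use Latin squares to build tables to which no quadratic Markov move applies. The isolated words of Section 3.1 are a relative of that idea.
- Chandgotia and Meyerovitch (2016) describe the Markov specifications on a fixed support as a linear space. They construct a support on $\mathbb Z^2$ for which the shift-invariant part of this space is infinite dimensional.

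In a different setting, Vandermeulen, Tai and Aragam (2024) bound the sample size for Lipschitz Markov densities by a vertex-deletion parameter of the graph. None of these works determines the size of the models at fixed degree.

## 2 Notation and definitions

Graphical terms follow Meek (1995a). The *degree* of a graph is the largest number of vertices adjacent to one vertex. The *chain components* of a chain graph are the connected components that remain when the directed edges are deleted. We write $G\vdash A\perp\!\!\!\perp B\mid S$ when Lauritzen's rule applies, that is, when $S$ separates $A$ from $B$ in the moral graph $(G_{an(A\cup B\cup S)})^m$ of the anterior set.

Every variable takes values in $\{0,\dots,q-1\}$, where $q\ge2$, and $n=|V|$. A *word* is an assignment of values to all the variables. Its *weight* on $Q\subseteq V$ is the number of its nonzero coordinates in $Q$.

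Let $\mathcal M(G)$ be the set of distributions on words that satisfy every statement derivable by Lauritzen's rule. Let $\mathcal F(G)$ be the set of *faithful* distributions, which satisfy these statements and no others. The existence of faithful distributions for chain graphs, left open by Meek, was proved by Studený and Bouckaert (1998). We use the following form.

**Theorem 1 (Peña 2009)** *For every chain graph $G$ and every $q\ge2$, the set $\mathcal F(G)$ contains a strictly positive distribution.*

Meek's model $Markov^+(G)$ consists of the distributions with the local Markov and intersection properties. On our sample space,
$$\mathcal F(G)\subseteq Markov^+(G)\subseteq\mathcal M(G).$$
The first inclusion holds because a faithful distribution has the same independence facts as the positive one in Theorem 1. The second is Frydenberg's soundness theorem (Meek 1995a, Theorem 9). Lower bounds for $\mathcal F(G)$ and upper bounds for $\mathcal M(G)$ therefore apply to all three sets. All three are semialgebraic.

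**Definition 1** *For a semialgebraic set $\mathcal P$ of distributions, $N(\mathcal P)$ is the least $N$ such that some estimator based on $N$ independent observations has expected total variation error at most $1/4$ at every $P\in\mathcal P$. We say that $\mathcal P$ has* size at least $T$ *(or* at most $T$*) if $\dim\mathcal P$ and $N(\mathcal P)$ are both at least $T$ (or both at most $T$).*

The estimator may depend on $\mathcal P$, and no limit is placed on its computation. Our lower bounds use two standard arguments. The first is the polynomial argument for faithfulness, as in Meek (1995b).

**Fact 1** *Let the coordinates of $P_\theta$ be ratios of polynomials in $\theta\in[0,\infty)^L$, and let $\Theta$ be the set where no denominator vanishes. Suppose that*

1. *$\Theta\supseteq(0,\infty)^L$, and $P_\theta\in\mathcal M(G)$ for all $\theta\in\Theta$;*
2. *each statement not derivable from $G$ fails in $P_\theta$ for some $\theta\in\Theta$.*

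*Then every $P_\theta$ with $\theta\in\Theta$ lies in the closure of $\mathcal F(G)$.*

Proof — An independence statement asserts that finitely many polynomials in the probabilities vanish. After clearing denominators, each nonderivable statement therefore forces a nonzero polynomial in $\theta$ to vanish. There are finitely many statements, so $P_\theta$ is faithful on a dense subset of $(0,\infty)^L$. Finally, $\theta\mapsto P_\theta$ is continuous on $\Theta$. □

**Fact 2** *Let $x^1,y^1,\dots,x^M,y^M$ be distinct words. For $t\in[0,1]^M$ put $P^t(x^i)=(1-t_i)/M$ and $P^t(y^i)=t_i/M$. If the closure of $\mathcal P$ contains every $P^t$, then $\mathcal P$ has size at least $M/2$.*

Proof — A semialgebraic set has the dimension of its closure (Bochnak et al. 1998, Proposition 2.8.2), so $\dim\mathcal P\ge M$.

The risk of a fixed estimator is continuous in $P$, so a bound on it extends to the closure. Draw $t$ uniformly from $\{0,1\}^M$. Given $N$ observations, at least $M-N$ of the $t_i$ are still uniformly distributed. Each contributes at least $1/M$ to the expected $\ell_1$ error, through the cells $x^i$ and $y^i$. The average total variation risk is thus at least $(M-N)/(2M)$, which forces $N\ge M/2$. □

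Adding isolated vertices that carry constant variables preserves faithfulness. So a construction on fewer than $n$ vertices can be *padded* to $n$ vertices.

## 3 Undirected graphical models

**Theorem 2** *There are absolute constants $c,C,k_0>0$ such that the following hold for all $k\ge k_0$, all $n\ge n_0(k)$ and all $q\ge2$.*

*(i) For some undirected graph $G$ on $n$ vertices of degree at most $k$, the set $\mathcal F(G)$ has size at least $q^n\exp(-Cn\ln k\,\ln(qk)/k)$.*

*(ii) For every undirected graph $G$ on $n$ vertices of degree at most $k$, the set $\mathcal M(G)$ has size at most $q^n\exp(-cn\ln k\,\ln(qk)/k)$.*

Both parts use the usual description of the model by quadratic equations. Let $H$ be an undirected graph, and let $A$ and $B$ be disjoint nonempty vertex sets with no edge between them. Take assignments $a\ne a'$ to $A$, assignments $b\ne b'$ to $B$, and an assignment $z$ to the other vertices. The four resulting words are the corners of a *rectangle*. Consider the equation

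$$F(a,b,z)\,F(a',b',z)=F(a,b',z)\,F(a',b,z).\tag{1}$$

A distribution lies in $\mathcal M(H)$ if and only if it satisfies (1) for every rectangle. Indeed, two sets separated by $S$ can be enlarged to a partition of $V\setminus S$ with no edge between its parts, and (1) then says that each conditional table has rank at most one.

A complete set misses $A$ or misses $B$, so any function of the variables in a complete set satisfies (1). A product of solutions of (1) is again a solution.

### 3.1 Constructing large undirected models

The *difference set* of two words is the set of vertices at which they differ.

**Definition 2** *A word $x$ in a set $\Omega$ of words is* isolated *in $\Omega$ if its difference set with every other word of $\Omega$ is connected in $H$.*

A similar condition on families of edge sets is studied by Alon (2024).

Suppose that the indicator $1_\Omega$ is a product of functions on complete sets, and that $I\subseteq\Omega$ consists of isolated words. Take nonnegative numbers $g_x$ for $x\in I$, and a nonnegative table $\psi_Q$ for each nonempty complete set $Q$. Put

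$$F(x)=\begin{cases}g_x,&x\in I,\\ 1_\Omega(x)\prod_Q\psi_Q(x_Q),&x\notin I.\end{cases}\tag{2}$$

**Fact 3** *The function (2) satisfies (1).*

Proof — The function $F_0=1_\Omega\prod_Q\psi_Q$ satisfies (1). Each side of (1) is a product over two words whose difference set is disconnected. If one of these words is in $I$, the other is outside $\Omega$, so the product is zero for both $F$ and $F_0$. If neither is in $I$, the two products agree by definition. □

Each isolated word thus supplies a free parameter. We need a set $\Omega$ with very many isolated words, and with enough other words to make the distributions faithful. The graph comes from a routine expander calculation.

**Fact 4** *Let $r\ge4$ divide $n$. Put $\delta=2^{-10}/r$ and $d=8(14+\lceil\log_2r\rceil)$. There are $d$ partitions of $V$ into blocks of size $r$, and a graph $G$ of degree at most $C_0r\ln r$, with $C_0\ge1$ an absolute constant, such that*

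*(a) every block is complete in $G$;*

*(b) every nonempty $A$ with $|A|\le\delta n$ has a vertex $v$ such that at least $3d/4$ of the $d$ blocks containing $v$ meet $A$ only in $v$;*

*(c) any two disjoint sets of at least $\delta n$ vertices each are joined by an edge.*

Blocks from different partitions are counted separately.

Proof — Choose the partitions independently and uniformly. Fix $A$ with $|A|=s\le\delta n$, and in each partition place the members of $A$ one at a time. Given the earlier placements, the chance of entering a block that already contains a member of $A$ is at most $2sr/n$. Put $u=2^9sr/n\le1/2$. The probability of $ds/8$ or more such repeats is at most $2^{ds}(2sr/n)^{ds/8}=u^{ds/8}$. Moreover,
$$\binom ns u^{ds/8}\le\big(2^9er\,u^{d/8-1}\big)^s\le\big(2^{10}er\,2^{-d/8}\big)^s\le(e/16)^s .$$
These bounds sum to less than one. So we may fix partitions for which every such $A$ meets at least $7d|A|/8$ blocks.

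If $A$ meets $b$ blocks, and meets $b_1$ of them exactly once, then $d|A|\ge2b-b_1$. Hence $b_1\ge3d|A|/4$, and averaging over $A$ gives (b).

Make every block complete. Then take $\ell=\lceil3\delta^{-1}\ln(e/\delta)\rceil$ independent uniform permutations of $V$ and join each vertex to its images, discarding loops. Let $s=\lceil\delta n\rceil$. One permutation maps a given $s$-set into the complement of another with probability at most $(1-s/n)^s\le e^{-\delta s}$. So (c) fails with probability at most $(e/\delta)^{2s}e^{-\ell\delta s}<1$. The degree is at most $d(r-1)+2\ell=O(r\ln r)$. □

Proof of Theorem 2(i) — Let $r=\lfloor k/(C_0\ln k)\rfloor$. Assume for now that $r$ divides $n$, and take $G$ from Fact 4. Its degree is at most $k$.

*The support.* Put $h=\lceil16q^{2/d}\rceil$. A Hamming ball of radius $d/4$ in $\mathbb Z_h^d$ has at most $2^dh^{d/4}$ points, and $h^{3d/4}2^{-d}\ge h^{d/2}\ge q$. So a greedy choice gives vectors $E(0),\dots,E(q-1)\in\mathbb Z_h^d$, any two of which differ in more than $d/4$ positions.

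If $Q$ is a block of the $i$th partition, the *checksum* of a word $x$ on $Q$ is
$$\sum_{v\in Q}E_i(x_v)\in\mathbb Z_h .$$

There are $m=dn/r$ blocks. Marking four vertices in each block and requiring them to be nonzero shows that at least $q^n16^{-m}$ words have weight at least four on every block. Among these words, choose a largest set $I$ whose members all have the same list of checksums $(\sigma_Q)$. Then
$$|I|\ge q^n(16h)^{-m}\ge q^n\exp\Big(-\frac nr\,(d\ln512+2\ln q)\Big).\tag{3}$$

Let $\Omega$ be the set of words that, on each block $Q$, have checksum $\sigma_Q$ *or* have weight at most two. Then $I\subseteq\Omega$, and by (a) the indicator $1_\Omega$ is a product of functions on complete sets.

*The words of $I$ are isolated.* We adapt the unique-neighbor argument of Sipser and Spielman (1996). Let $x\in I$ and $y\in\Omega$ be distinct, and let $A$ be a connected component of their difference set. Suppose that $|A|\le\delta n$, and take $v$ as in (b).

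The vectors $E(x_v)$ and $E(y_v)$ differ in more than $d/4$ positions. So for some $i$ we have $E_i(x_v)\ne E_i(y_v)$, and the block $Q$ of $v$ in the $i$th partition meets $A$ only in $v$. Since $Q$ is complete, it meets no other component of the difference set. Thus $x_Q$ and $y_Q$ differ only at $v$. It follows that $y$ has the wrong checksum on $Q$ and has weight at least three there, contrary to $y\in\Omega$.

Every component therefore has more than $\delta n$ vertices. By (c) there is only one component.

*Faithfulness.* Let $P_\theta$ be the normalization of (2), with $\theta=(g,\psi)$. By Fact 3 it lies in $\mathcal M(G)$.

Suppose that $S$ does not separate $A$ from $B$, and let $T$ be a shortest path from $A$ to $B$ avoiding $S$. It has no chords, so it meets each block at most twice. Hence the zero word and the indicator word of $T$ both lie in $\Omega\setminus I$. Take $g=0$, and use vertex and edge tables to force the variables off $T$ to be zero and the variables on $T$ to share a value in $\{0,1\}$. Then $P_\theta$ is uniform on these two words, and $A\perp\!\!\!\perp B\mid S$ fails. So Fact 1 applies.

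*The size.* Taking $\psi=0$ shows that every distribution on $I$ lies in the closure of $\mathcal F(G)$. For large $k$, (3) gives $|I|\ge2$. Fact 2 with $M=\lfloor|I|/2\rfloor$ then gives size at least $|I|/6$. Since $1/r=O(\ln k/k)$ and $d=O(\ln k)$, the bound (3) has the required form.

For general $n$, use $r\lfloor n/r\rfloor$ vertices and pad. The total additional loss is a factor of at most $6q^r$, which is absorbed into $C$ when $n\ge n_0(k)$. □

### 3.2 Learning undirected models

Let $R$ be the largest cardinality of a set of words that contains no rectangle of $G$. We first bound the size of the model in terms of $R$, and then bound $R$ in terms of the degree.

**Fact 5** *For every undirected graph $G$, the set $\mathcal M(G)$ has size at most $300Rn\ln q$.*

Proof — Let $\Omega$ be the support of some $P\in\mathcal M(G)$. By (1), if $\Omega$ contains three corners of a rectangle then it contains the fourth. Choose a minimal $\Sigma\subseteq\Omega$ from which $\Omega$ is obtained by repeatedly adding fourth corners. By minimality $\Sigma$ contains no rectangle, so $|\Sigma|\le R$. Since $\Sigma$ determines $\Omega$, at most $(q^n+1)^R$ supports occur.

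The function $\ln P$ on $\Omega$ satisfies the additive form of (1) on every rectangle inside $\Omega$. Such functions form a linear space $L_\Omega$. Each is determined by its values on $\Sigma$, so $\dim L_\Omega\le R$. Hence $\dim\mathcal M(G)\le R$.

For the sample size we use the minimum distance estimator of Yatracos (1985). Let $\mathcal A$ consist of the sets $\{x:P(x)>P'(x)\}$ with $P,P'\in\mathcal M(G)$. Once the two supports $\Omega$ and $\Omega'$ are fixed, such a set is determined by the positivity set of $\ln P-\ln P'$ on $\Omega\cap\Omega'$. This function ranges over a linear space of dimension at most $2R$. The positivity sets of such a space have VC dimension at most $2R$, so by Sauer's lemma there are at most $(q^n+1)^{2R}$ of them (Devroye and Lugosi 2001, Chapter 4). Therefore
$$|\mathcal A|\le(q^n+1)^{4R},\qquad \ln(2|\mathcal A|)\le9Rn\ln q .$$

Let $P_N$ be the empirical distribution, and let $\hat P$ minimize $\max_{A\in\mathcal A}|\hat P(A)-P_N(A)|$ over the compact set $\mathcal M(G)$. The total variation distance between $\hat P$ and the true $P$ is attained on $\mathcal A$. It is therefore at most $2\max_{A\in\mathcal A}|P(A)-P_N(A)|$. By Hoeffding's maximal inequality, the expectation of this is at most $\sqrt{2\ln(2|\mathcal A|)/N}$. That is at most $1/4$ once $N\ge288Rn\ln q$. □

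**Fact 6** *If $G$ has degree at most $k$, where $k\ge k_0$ and $n\ge n_0(k)$, then*
$$R\le8\sqrt k\;q^n\exp\Big(-\frac{n\ln k\,\ln(qk)}{64k}\Big).$$

Proof — We average over translates of a Hamming sphere, as in the Elias bound for codes (see van Lint 1999). The aim is to find pairs of words whose difference set leaves many vertices outside its neighborhood.

Let $\Sigma\subseteq\mathbb Z_q^V$ contain no rectangle. Put
$$\mu=|\Sigma|/q^n,\qquad p=\frac{\ln k}{16k},\qquad s=\lceil pn\rceil,\qquad \eta=k^{-1/4}.$$
Choose $z,e,e'$ independently, with $z$ uniform on all words and $e,e'$ uniform on the words of weight $s$. Let $U(e)$ be the set of vertices $v$ such that $e$ vanishes at $v$ and at all its neighbors. Put $W=U(e)\cap U(e')$. We bound from both sides the probability of the event
$$\mathcal E:\qquad z+e\in\Sigma,\quad z+e'\in\Sigma,\quad |W|\ge\eta^2n/8 .$$
We use twice the fact that a variable in $[0,1]$ with mean at least $\lambda$ is at least $\lambda/2$ with probability at least $\lambda/2$.

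*Lower bound.* Each vertex lies in $U(e)$ with probability at least $(1-s/(n-k))^{k+1}$. As $n$ grows this tends to $(1-p)^{k+1}>\exp(-4pk)=\eta$. So for $n\ge n_0(k)$ we have $|U(e)|\ge\eta n/2$ with probability at least $\eta/2$.

Call $e$ *good for $z$* if $|U(e)|\ge\eta n/2$ and $z+e\in\Sigma$, and let $f(z)$ be the probability of this given $z$. The word $z+e$ is uniform and independent of $e$, so $\mathbb Ef\ge\mu\eta/2$.

Condition on $z$ and on both $e$ and $e'$ being good for $z$. They remain independent and identically distributed. If $u_v$ is the conditional probability that $v\in U(e)$, then the conditional mean of $|W|/n$ is
$$\frac1n\sum_vu_v^2\ge\Big(\frac1n\sum_vu_v\Big)^2\ge\frac{\eta^2}4 .$$
So $|W|\ge\eta^2n/8$ with conditional probability at least $\eta^2/8$. Consequently
$$\Pr(\mathcal E)\ge\frac{\eta^2}8\,\mathbb Ef^2\ge\frac{\mu^2\eta^4}{32}=\frac{\mu^2}{32k}.\tag{4}$$

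*Upper bound.* For large $n$ we have $s\le2pn$. The number of words of weight $s$ is then
$$\binom ns(q-1)^s\ge\Big(\frac q{4p}\Big)^{pn}\ge(qk)^{pn/2}.$$
So $\Pr(e=e')\le(qk)^{-pn/2}$.

Now fix $e\ne e'$ with $|W|\ge\eta^2n/8$. Suppose that $\mathcal E$ holds for two distinct words $z,\tilde z$ that agree outside $W$. Then
$$z+e,\qquad z+e',\qquad \tilde z+e,\qquad \tilde z+e'$$
form a rectangle in $\Sigma$, in which $A$ is the set where $e$ or $e'$ is nonzero and $B=W$. This is impossible. So, given $e$ and $e'$, the event $\mathcal E$ has probability at most
$$q^{-|W|}\le q^{-n/(8\sqrt k)}\le(qk)^{-pn/2}.$$
The last step uses $\ln(qk)\le(1+\log_2k)\ln q$ and the inequality $4\sqrt k\ge(1+\log_2k)\ln k$, which holds for large $k$.

Hence $\Pr(\mathcal E)\le2(qk)^{-pn/2}$. With (4) this gives $\mu\le8\sqrt k\,(qk)^{-pn/4}$. □

Proof of Theorem 2(ii) — Combine Facts 5 and 6. For $n\ge n_0(k)$, the factor $2400\sqrt k\,n\ln q$ is absorbed, uniformly in $q$, by taking $c=1/65$. □

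## 4 Directed acyclic graphs

For a directed acyclic graph $D$, the members of $\mathcal M(D)$ are exactly the products $\prod_vP(x_v\mid x_{pa(v)})$, with or without zeros (Lauritzen 1996, Theorem 3.27). Bounds of the following kind are well known; see for instance Dasgupta (1997). We include a proof because the bound is used in Section 5.

**Theorem 3** *If every vertex of a directed acyclic graph $D$ has fewer than $w$ parents, then $\mathcal M(D)$ has size at most $8nq^w$.*

Proof — The conditional tables have at most $nq^w$ entries in all, which bounds the dimension.

Estimate each row of each table by adding one to every count. For a binomial variable $Y$ with parameters $j$ and $\rho>0$, we have $\mathbb E[1/(Y+1)]\le1/((j+1)\rho)$. Since Kullback–Leibler divergence is at most $\chi^2$ divergence, a row observed $j$ times therefore has expected divergence at most $(q-1)/(j+1)$.

Apply the same binomial inequality to $j$ itself. Each row, weighted by the probability of its parent configuration, then contributes at most $(q-1)/(N+1)$. By the chain rule, the expected divergence for the joint distribution is at most $nq^w/(N+1)$. By the inequalities of Pinsker and Jensen, the expected total variation error is at most $\sqrt{nq^w/(2(N+1))}$. □

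### 4.1 Relating directed and undirected models

The usual way to bound an undirected model without positivity is to triangulate the graph, pass to an equivalent directed acyclic graph (Meek 1995a, Theorem 8), and apply Theorem 3. The next result shows that no such conversion yields Theorem 2(ii).

**Theorem 4** *Let $G$ be the graph constructed for Theorem 2(i). If $D$ is a directed acyclic graph on the same vertices and $\mathcal M(D)$ contains a distribution faithful to $G$, then $\mathcal M(D)$ has size at least $q^{\,n-C'n\ln k/k}$, where $C'$ is an absolute constant.*

Proof — Order the vertices so that the edges of $D$ point forward. Let $n'$ be the number of vertices before padding, and put $s=\lceil\delta n'\rceil$. Consider the subgraph of $G$ induced by the last $3s$ of these $n'$ vertices.

This subgraph has a component $Y$ with at least $s$ vertices. Otherwise its components could be divided into two groups of at least $s$ vertices each, contrary to Fact 4(c). By Fact 4(c) again, $Y$ has at least $n'-4s$ neighbors outside $Y$. All of them precede the first vertex $v$ of $Y$.

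The vertex $v$ is independent of its other predecessors given its parents in $D$. By faithfulness, these parents separate $v$ from its other predecessors in $G$. Each neighbor of $Y$ is joined to $v$ by a path through $Y$, and $Y$ contains no parent of $v$. So each neighbor of $Y$ is a parent of $v$.

Make the parents of $v$ independent and uniform, give $v$ an arbitrary conditional distribution on $\{0,1\}$, and make the other variables constant. Fact 2 gives size at least $\frac12q^{n'-4s}$, and $n'-4s=n-O(n\ln k/k)$. □

For fixed $q$ and sufficiently large $k$, this exceeds the bound in Theorem 2(ii) by a factor exponential in $n$.

## 5 Chain graphs

**Theorem 5** *Let $k\ge3$, $n\ge2k$ and $q\ge2$, and consider chain graphs $G$ on $n$ vertices of degree at most $k$.*

*(i) For every such $G$, the set $\mathcal M(G)$ has size at most $8nq^{\,n-\lfloor(n-2)/k\rfloor}$.*

*(ii) If $q\ge3$, then for some such $G$ the set $\mathcal F(G)$ has size at least $\frac12q^{(k-2)\lfloor n/(k-1)\rfloor}$.*

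*(iii) If $k\ge9$, then for some such $G$ the set $\mathcal F(G)$ has size at least $\frac12q^{(k-8)\lfloor n/(k-4)\rfloor}$.*

Parts (i) and (iii) give the last row of Table 1. For $q\ge3$, parts (i) and (ii) also determine the leading constant. The exponent of $q$ falls short of $n$ by an amount between $n/k$ and $n/(k-1)$, up to $O(k+\ln n)$.

### 5.1 Learning chain graph models

Proof of Theorem 5(i) — Put $a=\lfloor(n-2)/k\rfloor$, and order the chain components so that directed edges point forward. Let $\tau$ be a component, and let $U$ be the union of $\tau$ and the earlier components.

If $|\tau|\le a$, put $A=\tau$. Otherwise let $A$ be a connected subset of $\tau$ with $a$ vertices. Put $\bar A=A\cup bd(A)$, where $bd(A)$ consists of the parents and undirected neighbors of members of $A$. Since $A$ spans at least $|A|-1$ edges,
$$|\bar A|\le(k-1)|A|+2\le n-a .$$
The set $U$ is anterior, and moralizing $G_U$ adds no edge at a vertex of $\tau$. Hence
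$$G\vdash A\perp\!\!\!\perp(U\setminus\bar A)\mid(\bar A\setminus A).$$

List the vertices component by component, with $A$ last within each $\tau$. Give each vertex of $\tau\setminus A$ all its predecessors as parents, and give each vertex of $A$ its predecessors in $\bar A$. By the displayed independence, every member of $\mathcal M(G)$ factorizes according to this directed acyclic graph. Every vertex has fewer than $n-a$ parents, so Theorem 3 applies. □

### 5.2 Constructing large chain graph models

Both constructions have a chain component $\tau$ that is an undirected path on $m$ vertices. The remaining vertices form a set $K$ of mutually nonadjacent parents of $\tau$. In the moral graph $H=G^m$, the set $K$ is complete.

Given $\Omega$ and $I$ as in Section 3.1, relative to $H$, take $F$ from (2) and nonnegative tables $\pi_v$ for $v\in K$. With $\theta=(g,\psi,\pi)$, put
$$P_\theta(x)=\prod_{v\in K}\frac{\pi_v(x_v)}{\sum_j\pi_v(j)}\cdot\frac{F(x)}{\sum_{y_\tau}F(y_\tau,x_K)}.\tag{5}$$
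In both constructions every $x_K$ extends to a word of $\Omega$, so the denominators are positive for positive $\theta$.

Formula (5) multiplies $F$ by a function on the complete set $K$. By Fact 3, $P_\theta\in\mathcal M(H)$. Also, the variables in $K$ are mutually independent under $P_\theta$. If an independence statement mentions a vertex of $\tau$, its anterior set is the whole vertex set. Otherwise it concerns only variables in $K$. Hence $P_\theta\in\mathcal M(G)$, and condition 1 of Fact 1 holds.

We use the Hammersley–Clifford theorem in the following form: for an undirected graph $H$, a strictly positive member of $\mathcal M(H)$ is a product of positive functions on complete sets (Lauritzen 1996, Theorem 3.9). In each construction we pad to $n$ vertices at the end.

Proof of Theorem 5(ii) — Let $m=\lfloor n/(k-1)\rfloor$, and give each vertex of $\tau$ its own $k-2$ parents. Let $\Omega$ consist of the words in which, on each edge of the path, both ends or neither end has the value 2. Let $I$ consist of the words equal to 2 throughout $\tau$.

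The difference set of a word in $I$ and another word in $\Omega$ is either contained in $K$ or contains $\tau$. In both cases it is connected in $H$, so the words of $I$ are isolated.

By Theorem 1 there is a strictly positive *binary* distribution $P^*$ faithful to $G$. Factor it over the complete sets of $H$. Extend the tables to $q$ states as follows: a value above 1 at a parent is read as 0, and a value above 1 at a vertex of $\tau$ gives the entry zero. Take $g=0$, and let $\pi_v$ be the marginal of $P^*$ at $v$. All denominators in (5) are positive and $P_\theta=P^*$. So Fact 1 applies.

Now take each $\pi_v$ uniform, and let $\prod_Q\psi_Q$ be the indicator that $x_\tau$ is zero. Index the $M=q^{(k-2)m}$ parent configurations by $i$. For $t_i<1$, give the corresponding word of $I$ the weight $t_i/(1-t_i)$. These distributions and their limits form the family required in Fact 2. □

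Proof of Theorem 5(iii) — Let $m=\lfloor n/(k-4)\rfloor\ge2$. Give each vertex of $\tau$ its own $k-8$ parents. For each edge of the path add three further vertices, its *switches*, each a parent of both ends. The degree is at most $k$, and there are at most $(k-4)m$ vertices.

Let $\Omega$ consist of the words in which the two ends of each path edge agree whenever its three switches all equal 1. Each of these constraints concerns a complete set of $H$. Let $I$ consist of the words of $\Omega$ in which every switch equals 1. Such words are constant on $\tau$.

*The words of $I$ are isolated.* Let $x\in I$ and $y\in\Omega$ be distinct. If their difference set contains $\tau$, it is connected. Otherwise, each maximal run of differing vertices in $\tau$ has an end $v$ with a neighbor $v'$ in $\tau$ outside the run. Then
$$y_v\ne x_v=x_{v'}=y_{v'}.$$
So some switch of that edge is not 1 in $y$, and this switch belongs to the difference set. Every run is therefore attached to the part of the difference set in $K$, which is complete.

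*Faithfulness.* Suppose that $G\nvdash A\perp\!\!\!\perp B\mid S$. Then $A\cup B\cup S$ meets $\tau$, and $H$ has a path from $A$ to $B$ avoiding $S$. A shortest such path meets $K$ in a set $K'$ of at most two vertices.

Let $V'=\tau\cup K'$, and restrict $A$, $B$ and $S$ to $V'$. The restricted statement still mentions a vertex of $\tau$, and the path lies in the moral graph of $G_{V'}$. So the restricted statement is not derivable from $G_{V'}$. It therefore fails in a strictly positive distribution $P^*$ faithful to $G_{V'}$.

Choose positive tables with $\prod_Q\psi_Q(x_Q)=P^*(x_{V'})$, and take $g=1$. Let $\pi_v$ be the marginal of $P^*$ for $v\in K'$, and the point mass at 0 for the other parents. In any word of positive probability at most two parents are nonzero, so no constraint is active and the word is not in $I$. The variables of $K'$ are independent under $P^*$. Hence (5) has marginal $P^*$ on $V'$, and $A\perp\!\!\!\perp B\mid S$ fails. So Fact 1 applies.

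*The size.* Fix every switch at 1, make the other parents uniform, and take $\psi=1$. Index the $M=q^{(k-8)m}$ configurations of those other parents by $i$. Let $g$ give weight $1-t_i$ to the constant value 0 on $\tau$, weight $t_i$ to the constant value 1, and weight zero to the other constants. Fact 2 completes the proof. □

## 6 Final remarks

Faithfulness and a fixed degree suffice for learning the graph from polynomially many independence facts in all three classes. Once the degree bound exceeds an absolute constant, only directed acyclic graphs guarantee a model of subexponential size. For binary variables and large $k$, the degree bound reduces the worst-case exponent $n$ by a fraction of order $\ln^2k/k$ for undirected graphs, and of order $1/k$ for chain graphs. Some questions remain.

- The constants in Theorem 2 have not been optimized, and $k_0$ is large. We do not know the leading constant, nor the least degree at which faithful binary undirected models have exponential size.
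- For chain graphs with $q\ge3$, the exact fraction between $1/k$ and $1/(k-1)$ is not determined here. For $q=2$, even its leading constant is open.
- Our faithful distributions are small perturbations of unfaithful ones. It would be useful to know how the bounds change when the dependencies that a learning algorithm tests are bounded away from zero.
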